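\documentclass[11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\re}{\mathop{\rm Re}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Weighted Shift Matrices Give the Sharp Exponent for Similarity to a Contraction in the Kreiss Matrix Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a $d\times d$ matrix with Kreiss constant at most $K$ in the Euclidean norm. We prove that, for every $\varepsilon>0$, $A$ is similar to a contraction with condition number at most $C(K,\varepsilon)\,d^{\gamma(K)+\varepsilon}$, where $\gamma(K)=1-(K-\sqrt{K^2-1})^2<1$. Weighted shift matrices show that $\gamma(K)$ cannot be lowered for any $K$. We also obtain the explicit bound $2\sqrt e\,d\,K$ for the condition number.
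\end{abstract}

\section{Introduction}
For a matrix $A\in\C^{d,d}$ we consider the polynomial bound and the complete bound on the unit disk $\D$,
\begin{align*}
\psi_\D(A)&=\sup\{\|p(A)\|\,;\ p\hbox{ a scalar polynomial},\ |p|\leq1\hbox{ in }\D\},\\
\psi_{cb,\D}(A)&=\sup\{\|P(A)\|\,;\ P\hbox{ a matrix polynomial of any size},\ \|P\|\leq1\hbox{ in }\D\}.
\end{align*}
By a theorem of Paulsen \cite{paul},
\begin{align}\label{paulsen}
\psi_{cb,\D}(A)=\min\{\|X\|\,\|X^{-1}\|\,;\ \|X^{-1}AX\|\leq1\}.
\end{align}
We always have $\sup_k\|A^k\|\leq\psi_\D(A)\leq\psi_{cb,\D}(A)$. Crouzeix and Greenbaum \cite{cg}, building on Choi \cite{choi}, showed that the three numbers coincide for the weighted shifts $M(\alpha_1,\dots,\alpha_d)=P_d\diag(\alpha_1,\dots,\alpha_d)$, where $P_d$ is the cyclic permutation matrix. They deduced the complete Crouzeix conjecture for this family. The conjecture has since been proved for all matrices, in scalar form in \cite{jin,ls} and in complete form in \cite{oai}.

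For the disk, the statement is the theorem of Okubo and Ando \cite{oa}: if the numerical range $W(A)$ lies in $\overline\D$, then $\psi_{cb,\D}(A)\leq2$. This hypothesis means exactly that the Kreiss constant
\[
\cK(A)=\sup_{|z|>1}\,(|z|-1)\,\|(zI-A)^{-1}\|
\]
equals $1$. (We set $\cK(A)=+\infty$ if the spectrum is not contained in $\overline\D$.) Our subject is what replaces the constant $2$ when $\cK(A)>1$.

The Kreiss matrix theorem \cite{kreiss} says that $\psi_{cb,\D}(A)$ is bounded by a function of $d$ and $\cK(A)$. This is the part of that theorem which supplies an energy norm. Quantitative work has mostly concerned the two smaller quantities. After Tadmor \cite{tad} and LeVeque and Trefethen \cite{lt}, Spijker \cite{sp} obtained $\|A^k\|\leq e\,d\,\cK(A)$. Vitse \cite{vitse} proved $\psi_\D(A)\leq\frac{16}\pi\,d\,\cK(A)$, which gives a bound of order $d^2\cK(A)$ for $\psi_{cb,\D}(A)$. For a fixed but large Kreiss constant the powers can grow like $d^{1-\varepsilon}$ \cite{stw}; see \cite{bm} for weighted shift examples and \cite{cty} for constants close to $1$. Nikolski \cite{nik} obtained sublinear growth when the spectrum lies on the unit circle. The comparison of \eqref{paulsen} with the power bound is the subject of the recent preprint \cite{peaks}.

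For $K\geq1$ we set, throughout the paper,
\[
Q=K+\sqrt{K^2-1},\qquad \gamma(K)=1-Q^{-2}.
\]
Our main result is that, for every $\varepsilon>0$ and every $d\geq4$,
\begin{align}\label{main}
\tfrac15\,K\,d^{\gamma(K)}\leq\sup\{\psi_{cb,\D}(A)\,;\ A\in\C^{d,d},\ \cK(A)\leq K\}\leq C(K,\varepsilon)\,d^{\gamma(K)+\varepsilon}.
\end{align}
The lower bound comes from a nilpotent matrix of the Choi family. We also prove
\[
\psi_{cb,\D}(A)\leq2\sqrt e\ d\ \cK(A),
\]
where $2\sqrt e\approx3.30$ cannot be replaced by a number smaller than $e$ \cite{lt}. We know of no earlier bound for $\psi_{cb,\D}$ in terms of $\cK$ that is even linear in $d$. The contribution of this paper is the estimate of the similarity, and we claim no priority for its consequences on powers. For powers of Hilbert space operators, a bound $O(k^{1-\varepsilon})$ was, as far as we recall, announced by L.~Arnold in 2026.

\medskip
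Section~2 expresses the Kreiss condition through M\"obius transforms and gives the lower bound. In Section~3 we show that $\psi_{cb,\D}(A)$ is realized by a matrix inner function of degree less than $d$, and we deduce the linear bound. Section~4 contains three lemmas, from which the upper bound in \eqref{main} is derived in Section~5.

\medskip
\noindent{\bf Notation.} The unit circle is $\T$, and $dm$ is normalized Lebesgue measure on $\T$ or $\T^N$. For $z\in\D$ we put $b_z(\zeta)=(\zeta-z)/(1-\bar z\zeta)$, so that
\begin{align}\label{moeb}
1-b_z(\zeta)\overline{b_z(w)}=\frac{(1-|z|^2)(1-\zeta\bar w)}{(1-\bar z\zeta)(1-z\bar w)}.
\end{align}
For a rational matrix function $F$ without poles on $\T$, let
\[
\|F\|_\infty=\max_\T\|F\|,\qquad V(F)=\int_\T\|F'\|\,dm .
\]
Then $V(FG)\leq V(F)\|G\|_\infty+\|F\|_\infty V(G)$ and $V(b_z)=V(1/b_z)=1$. We denote by $\cR$ the set of rational square matrix functions, of any size, without poles in $\overline\D$. For $F=\sum F_k\zeta^k\in\cR$ we write $F(A)=\sum F_k\otimes A^k$. No constant below depends on the size of $F$.

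\section{M\"obius transforms and weighted shifts}

For a Hilbert space operator $A$ with spectrum in $\overline\D$, set $\cQ(A)=\sup_{z\in\D}\|b_z(A)\|$. Shields \cite{shields} observed that $\cQ(A)$ and $\cK(A)$ are finite together. We need the precise relation between them.

\begin{lemma}\label{lem1}
Let $A$ be a Hilbert space operator with spectrum in $\overline\D$.

{\rm(i)} If $\cQ(A)\leq Q$, then $\cK(A)\leq K$.

{\rm(ii)} If $\cK(A)\leq K$ and $Q'>Q$, then $\cQ(A)\leq Q'$ in some Hilbert norm $|\cdot|$ satisfying $\|v\|\leq|v|\leq C(K,Q')\|v\|$.
\end{lemma}
\begin{proof}
Let $\tau=\sqrt{K^2-1}$, so that $2\tau=Q-1/Q$. For a unit vector $v$ put $\omega=\langle Av,v\rangle$ and $\sigma=\|Av-\omega v\|$. Then $\|(zI-A)v\|^2=|z-\omega|^2+\sigma^2$. For $a>0$, the minimum of $((s-a)^2+\sigma^2)/s^2$ over $s>0$ is $\sigma^2/(a^2+\sigma^2)$. Taking $a=|\omega|-1$ when this is positive, we see that $\cK(A)\leq K$ is equivalent to
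\begin{align}\label{cone}
|\omega|-1\leq\tau\sigma\quad\hbox{for all unit vectors }v.
\end{align}
We claim that $\cQ(A)\leq Q$ is equivalent to
\begin{align}\label{ball}
|\omega|^2+\sigma^2-1\leq2\tau\sigma\quad\hbox{for all unit vectors }v.
\end{align}
Indeed, the vectors $f=(I-\bar zA)v$ and $g=(A-zI)v=b_z(A)f$ satisfy
\begin{align*}
&\|g\|^2-\|f\|^2=(1-|z|^2)(|\omega|^2+\sigma^2-1),\\
&\|f\|^2\|g\|^2-|\langle g,f\rangle|^2=(1-|z|^2)^2\sigma^2,
\end{align*}
and $\|g\|\leq Q\|f\|$ is the same as $\|g\|^2-\|f\|^2\leq2\tau\|f\|\,\|g\|$. Thus \eqref{ball} implies $\cQ(A)\leq Q$. For the converse we may assume $|\omega|^2+\sigma^2>1$. Write $\omega=|\omega|e^{i\theta}$ and take $z=te^{i\theta}$. Then
\[
e^{-i\theta}\langle g,f\rangle=|\omega|(1+t^2)-t(1+|\omega|^2+\sigma^2)
\]
vanishes for some $t\in[0,1)$. For this $t$, the inequality $\|g\|\leq Q\|f\|$ is \eqref{ball}.

Since \eqref{ball} implies \eqref{cone}, we have (i). For (ii), define $\eta>0$ by $2\tau+K\eta=Q'-1/Q'$ and put $|v|^2=\sum_{k\geq0}(1+\eta^2)^{-k}\|A^kv\|^2$. Cauchy's formula gives $\|A^k\|\leq e(k+1)K$, whence the equivalence of the norms. We have $|Av|^2\leq(1+\eta^2)|v|^2$, and the change of norm does not increase the norm of any operator commuting with $A$. So \eqref{cone} still holds in the new inner product, in which
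\[
|\omega|^2+\sigma^2-1\leq\min(\eta^2,\ 2\tau\sigma+K^2\sigma^2)\leq(2\tau+K\eta)\sigma .
\]
This is \eqref{ball} for $Q'$.
\end{proof}

\begin{theorem}\label{th2}
For $K\geq1$ and $d\geq4$ there is a nilpotent matrix $M=M(\alpha_1,\dots,\alpha_d)$ with $\cQ(M)\leq Q$, $\cK(M)\leq K$ and $\max_k\|M^k\|\geq\frac15K\,d^{\gamma(K)}$.
\end{theorem}
\begin{proof}
Let $q=Q^{-2}$, and let $S$ be multiplication by $\zeta$ on the space with reproducing kernel $(1-\zeta\bar w)^{-q}$. In the orthonormal basis $(e_k)_{k\geq0}$ of normalized monomials,
\[
Se_{k-1}=\beta_ke_k,\qquad\beta_k^2=\frac k{k-1+q},\qquad Q=\beta_1\geq\beta_2\geq\dots\geq1 .
\]
Thus $\|S\|=Q$, so the kernel $(Q^2-\zeta\bar w)(1-\zeta\bar w)^{-q}$ is positive semidefinite. Substituting $b_z(\zeta)$ and $b_z(w)$ for $\zeta$ and $w$, and using \eqref{moeb}, we recover the classical fact that $\|b_z(S)\|\leq Q$.

Let $n=\lfloor d/2\rfloor-1\geq1$, let $T$ be the compression of $S$ to the span of $e_0,\dots,e_n$, and put
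\[
A=\begin{pmatrix}T&0\\Q^{-1}e_ne_n^*&T^*\end{pmatrix}.
\]
This matrix is unitarily similar to $M(0,\beta_1,\dots,\beta_n,Q^{-1},\beta_n,\dots,\beta_1)$, and to every $e^{i\theta}A$. So it is enough to estimate $b_t(A)$ for $0\leq t<1$. From $b_t(\zeta)=-t+(1-t^2)\zeta/(1-t\zeta)$ we get
\[
b_t(A)=\begin{pmatrix}B&0\\Q^{-1}vv^*&B^*\end{pmatrix},\qquad B=b_t(T),\quad v=\sqrt{1-t^2}\,(I-tT^*)^{-1}e_n .
\]
For $x$ in the span of $e_0,\dots,e_n$, the same formula gives
\[
b_t(S)x=Bx+(v^*x)\sqrt{1-t^2}\sum_{j\geq0}t^j\beta_{n+1}\cdots\beta_{n+1+j}\,e_{n+1+j}.
\]
Since $\beta_k\geq1$, it follows that $\|Bx\|^2+|v^*x|^2\leq Q^2\|x\|^2$. Taking adjoints, we obtain $\|B^*y+cv\|^2\leq Q^2(\|y\|^2+|c|^2)$ for all $y$ and all $c\in\C$. With $c=Q^{-1}v^*x$ this yields
\[
\|b_t(A)(x,y)\|^2\leq\|Bx\|^2+|v^*x|^2+Q^2\|y\|^2\leq Q^2(\|x\|^2+\|y\|^2).
\]
Hence $\cQ(A)\leq Q$, and $\cK(A)\leq K$ by Lemma~\ref{lem1}. Finally, with $\gamma=\gamma(K)=1-q$,
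\[
\|A^{2n+1}\|=Q\prod_{k=2}^n\frac k{k-\gamma}\geq Q\prod_{k=2}^n\Big(1+\frac1k\Big)^\gamma=Q\Big(\frac{n+1}2\Big)^\gamma\geq\tfrac15K\,d^\gamma .
\]
If $d$ is odd, we append one more zero weight.
\end{proof}

\section{The extremal function and the linear bound}

It is known that $\psi_\D(A)$ is realized by a Blaschke product of degree less than $d$ when the spectrum lies in $\D$ \cite{crzx}. We need the analogue for the complete bound. Its proof combines two standard tools, semidefinite duality and unitary realizations; see \cite{oai,peaks} for other work on optimal similarities.

\begin{lemma}\label{lem3}
Let $A\in\C^{d,d}$ have its spectrum in $\D$. There exists $F\in\cR$, unitary on $\T$, with $\|F(A)\|=\psi_{cb,\D}(A)$, such that $\det F$ is a Blaschke product of degree at most $d-1$. Moreover $V(F)\leq d-1$, and $\|F\|\leq|\det F|$ outside $\D$.
\end{lemma}
\begin{proof}
We may assume $d\geq2$. Let $\kappa=\psi_{cb,\D}(A)$. By \eqref{paulsen}, $\kappa^2$ is the least $k$ for which some Hermitian matrix $H$ satisfies $H\leq kI$, $I\leq H$ and $A^*HA\leq H$. These inequalities are strict for $H=2\sum_{j\geq0}A^{*j}A^j$ and $k$ large. So at an optimal $H$ there are positive semidefinite Lagrange multipliers $xx^*$, $yy^*$, $Z$, with $x,y\in\C^{d,d}$, such that
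\begin{align*}
&\tr xx^*=1,\qquad Z+yy^*=AZA^*+xx^*,\\
&Hx=\kappa^2x,\qquad Hy=y,\qquad(H-A^*HA)Z=0 .
\end{align*}
Multiplying the second relation by $H$ and taking traces gives $\tr yy^*=\kappa^2$.

Since $|\det A|<1$, we have $H\neq A^*HA$. Hence $Z$ is singular, and $Z=ss^*$ with $s\in\C^{d,d-1}$. The second relation now provides a unitary matrix $U$ of order $2d-1$ with
\[
(s\ \ y)=(As\ \ x)\,U,\qquad U=\begin{pmatrix}U_{11}&U_{12}\\U_{21}&U_{22}\end{pmatrix}.
\]
Put $v(\zeta)=U_{21}(I-\zeta U_{11})^{-1}$ and $G(\zeta)=U_{22}+\zeta v(\zeta)U_{12}=\sum G_k\zeta^k$. Iterating $s=AsU_{11}+xU_{21}$, we find $y=\sum A^kxG_k$. Also $(\zeta v\ \ I)U=(v\ \ G)$, so that, except at finitely many points,
\begin{align}\label{inner}
GG^*=I+(|\zeta|^2-1)\,vv^* .
\end{align}
Thus $G$ belongs to $\cR$ and is unitary on $\T$. Outside $\D$ its singular values are at least $1$, whence $\|G\|\leq|\det G|$ there. The Blaschke product $B=\det G$ has degree at most $d-1$, because
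\[
B(\zeta)\det(I-\zeta U_{11})=\det\begin{pmatrix}I-\zeta U_{11}&-\zeta U_{12}\\U_{21}&U_{22}\end{pmatrix}.
\]
Applying $\zeta\,\partial/\partial\zeta$ to \eqref{inner}, we get $\zeta G'G^{-1}=vv^*\geq0$ on $\T$. So $\|G'\|\leq\tr(\zeta G'G^{-1})=\zeta B'/B$ on $\T$, and $V(G)\leq\deg B$.

Let $F$ be the transpose of $G$. If the columns of $x$ and $y$ are stacked into vectors, then $y=F(A)x$, so $\|F(A)\|\geq\kappa$. The reverse inequality follows by polynomial approximation.
\end{proof}

\begin{theorem}\label{th4}
Every $A\in\C^{d,d}$ satisfies $\psi_{cb,\D}(A)\leq2\sqrt e\,d\,\cK(A)$.
\end{theorem}
\begin{proof}
Suppose $\cK(A)<\infty$. For $0<r<1$ we have $\cK(rA)\leq\cK(A)$, and $\psi_{cb,\D}(A)\leq\liminf_{r\to1}\psi_{cb,\D}(rA)$. So we may assume that the spectrum lies in $\D$. Take $F$ from Lemma~\ref{lem3}, and let $n\leq d$ be the degree of the Blaschke product $B(\zeta)=\zeta\det F(\zeta)$.

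We give $\{|\zeta|>1\}\cup\{\infty\}$ the hyperbolic metric $2|d\zeta|/(|\zeta|^2-1)$ and put $u=\log|B|$. For $t>0$, let $2\pi n\,\ell(t)$ be the length of $\Gamma_t=\{u=t\}$, and let $2\pi n\,a(t)$ be the area of $\{u>t\}$. The set $\{|B|\leq e^t\}$ is compact in $\C$, contains $\overline\D$, and contains no pole of $F$. If $t$ is not one of the finitely many critical values of $u$, Cauchy's formula gives
\begin{align}\label{cauchy}
\|F(A)\|\leq\frac{\cK(A)}{2\pi}\int_{\Gamma_t}\frac{e^t\,|d\zeta|}{|\zeta|(|\zeta|-1)}\leq n\,\cK(A)\,e^t\ell(t).
\end{align}

We now use a level set argument in the manner of Talenti \cite{tal}. The flux of $u$ through $\Gamma_t$ is $2\pi n$, by the argument principle. The coarea formula and the Cauchy--Schwarz inequality therefore give $\ell^2\leq-a'$. In the hyperbolic plane the area of a bounded smooth region is at most its perimeter, since $\iint y^{-2}dx\,dy=\oint y^{-1}dx$ in the half-plane model. Thus $a\leq\ell$, so $(1/a)'\geq1$ and $a(t)\leq1/t$. With $\theta=\|F(A)\|/(n\,\cK(A))$, inequality \eqref{cauchy} yields
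\[
\frac{\theta^2}{2e}=\theta^2\int_{1/2}^\infty e^{-2t}dt\leq\int_{1/2}^\infty\ell(t)^2dt\leq a(1/2)\leq2 .
\]
Hence $\theta\leq2\sqrt e$.
\end{proof}

\section{Three lemmas}

The first lemma is a bound linear in $V(F)$. It will start our induction and absorb the error terms.

\begin{lemma}\label{lem5}
Let $A$ be a Hilbert space operator with spectrum in $\D$ and $\cQ(A)^2\leq1/q$, where $0<q\leq1$. Then $\|F(A)\|\leq\|F\|_\infty+C(q)\,V(F)$ for all $F\in\cR$.
\end{lemma}
\begin{proof}
Let $x$ be a unit vector, $f(z)=(I-\bar zA)^{-q}x$ and $\phi(z)=q\log(1-|z|^2)$. The function $f$ is antiholomorphic, and $\bar\partial f+(\bar\partial\phi)f=q\,b_z(A)f/(1-|z|^2)$. Therefore
\begin{align*}
\partial\bar\partial\big(e^\phi\|f\|^2\big)&=e^\phi\big(\|\bar\partial f+(\bar\partial\phi)f\|^2+(\partial\bar\partial\phi)\|f\|^2\big)\\
&=q\,(1-|z|^2)^{q-2}\big(q\|b_z(A)f\|^2-\|f\|^2\big)\leq0 .
\end{align*}
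The mean of this superharmonic function over $|z|=r$ is at most its value at $0$, that is,
\[
(1-r^2)^q\sum_{k\geq0}c_k^2\,r^{2k}\|A^kx\|^2\leq1,\qquad c_k=\frac{\Gamma(k+q)}{\Gamma(q)\,k!}\geq c(q)\,(k+1)^{q-1}.
\]
The choice $r^2=1-1/(2n)$ gives $\sum_{k\leq n}\|A^kx\|^2\leq C(q)\,n^{2-q}$. Summing over dyadic blocks, we get
\begin{align}\label{sq}
\sum_{k\geq1}k^{-2}\|A^kx\|^2\leq C(q).
\end{align}
The same holds for each $b_z(A)$, since $\cQ(b_z(A))=\cQ(A)$.

Put $\Lambda(w)=-\log(I-\bar wA)\,x=\sum_{k\geq1}k^{-1}\bar w^kA^kx$. Dividing \eqref{moeb} by its value at $\zeta=0$ and taking logarithms, we find
\[
\Lambda(w)-\Lambda(z)=\sum_{k\geq1}k^{-1}\,\overline{b_z(w)}^{\,k}\big(b_z(A)^k-(-z)^kI\big)x .
\]
By \eqref{sq}, there is $C_1=C_1(q)>0$ such that
\[
h(z):=\int_\T\|\Lambda\circ b_z^{-1}-\Lambda(z)\|^2dm\leq C_1^2\qquad(z\in\D).
\]
This is a BMO estimate. Fefferman's inequality then states that
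\begin{align}\label{feff}
\Big|\int_\T\langle\Lambda,\Phi\rangle\,dm\Big|\leq(1+e)\,C_1\int_\T\|\Phi\|\,dm
\end{align}
for every vector function $\Phi$ antiholomorphic near $\overline\D$.

We recall the usual proof of \eqref{feff}, to make clear that the dimension plays no role. Scale $\Lambda$ so that $C_1=1$, and put $p=(\|\Phi\|^2+\epsilon)^{1/2}$. Then $\log p$ is subharmonic and $\Delta p\geq\|\bar\partial\Phi\|^2/p$. As $h$ is the Poisson integral of $\|\Lambda\|^2$ minus $\|\Lambda\|^2$, we have $\Delta h=-4\|\bar\partial\Lambda\|^2$. Hence
\[
|\Delta\langle\Lambda,\Phi\rangle|\leq4\|\bar\partial\Lambda\|\,\|\bar\partial\Phi\|\leq\|\bar\partial\Phi\|^2/p+4p\|\bar\partial\Lambda\|^2\leq\Delta(p+p\,e^{1-h}).
\]
Since $\Lambda(0)=0$, Green's formula gives \eqref{feff} as $\epsilon\to0$.

Finally, apply \eqref{feff} to $I\otimes A$, with $\Phi(w)=((wF'(w))^*\otimes I)y$ and $\|y\|=1$. The left side is $|\langle(F(A)-F(0)\otimes I)x,y\rangle|$, and $\int\|\Phi\|\,dm\leq V(F)$.
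\end{proof}

The second lemma, a consequence of the Schur algorithm, will serve to remove poles.

\begin{lemma}\label{lem6}
Let $\Phi\in\cR$ with $\|\Phi\|_\infty\leq r<1$, and let $\Theta$ be a scalar Blaschke product of degree $D$. There is $E\in\cR$ with $(\Phi-E)/\Theta\in\cR$, $\|E\|_\infty\leq1$ and $V(E)\leq C(D,r)$.
\end{lemma}
\begin{proof}
For a matrix $a$ with $\|a\|\leq r$, the map
\[
\mu_a(X)=(I-aa^*)^{-1/2}(X+a)(I+a^*X)^{-1}(I-a^*a)^{1/2}
\]
is a bijection of the closed unit ball of matrices, with inverse $\mu_{-a}$. It satisfies
\[
I-\mu_a(X)^*\mu_a(X)=Y^*(I-X^*X)Y,\qquad Y=(I+a^*X)^{-1}(I-a^*a)^{1/2}
\]
(see \cite{harris}). Hence $\|X\|\leq r$ implies $\|\mu_a(X)\|\leq r_1$, where $r_1^2=1-(1-r^2)^2/4<1$. The formula also shows that $\mu_a$ is Lipschitz on the closed ball, with a constant $C(r)$.

We argue by induction on $D$, taking $E=0$ if $D=0$. Write $\Theta=b_z\Theta_1$ and put $a=\Phi(z)$. The function $\Phi_1=\mu_{-a}(\Phi)/b_z$ lies in $\cR$, and $\|\Phi_1\|_\infty\leq r_1$. Let $E_1$ correspond to $\Phi_1$ and $\Theta_1$, and set $E=\mu_a(b_zE_1)$. Then $E\in\cR$, $\|E\|_\infty\leq1$ and $V(E)\leq C(r)(1+V(E_1))$. In $\overline\D$ we have $\|\Phi-E\|\leq C(r)\,|b_z|\,\|\Phi_1-E_1\|$, so $(\Phi-E)/\Theta$ has no pole there.
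\end{proof}

The third lemma, on Riesz products, is where the exponent appears.

\begin{lemma}\label{lem7}
Let $0<q\leq1$ and $1-q<\gamma<1$. There exist $\delta\in(0,\frac14]$, an integer $N$, a number $L>1$ and a trigonometric polynomial $\chi$ on $\T^N$ such that the functions
\[
g(u)=\prod_{k=1}^N\frac{1+q\delta u_k}{\sqrt{1+q\delta^2}},\qquad\rho(u)=\prod_{k=1}^N(1+2\delta\re u_k)
\]
satisfy
\[
\int_{\T^N}g^2\chi\,dm=1\qquad\hbox{and}\qquad|\chi|\leq\tfrac16L^\gamma\min(1,\rho/L)\ \hbox{ on }\T^N.
\]
\end{lemma}
\begin{proof}
Taylor expansion in $\delta$ gives
\[
\lambda:=\int_\T\frac{|1+q\delta u|^2}{1+q\delta^2}\,(1+2\delta\re u)^\gamma dm=1+(q+\gamma)(q+\gamma-1)\,\delta^2+O(\delta^3).
\]
Since $q+\gamma>1$, we can fix $\delta\leq\frac14$ with $\lambda>1$. We then fix $N$ with $\lambda^N>12(2N+1)$.

We have $\int|g|^2\rho^\gamma dm=\lambda^N$ and $2^{-N}\leq\rho\leq2^N$. So, for some $L=2^j$ with $|j|\leq N$, the set $\{L\leq\rho<2L\}$ contributes more than $12$ to this integral. On that set the function $\theta=L^\gamma\min(1,\rho/L)$ is at least $\rho^\gamma/2$. Hence $I_0:=\int|g|^2\theta\,dm>6$. As $\int|g|^2dm\leq1$, this forces $L>1$.

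The continuous function $\chi_0=\theta\,\bar g/(I_0\,g)$ satisfies $\int g^2\chi_0\,dm=1$, and $|\chi_0|<\theta/6$ everywhere on $\T^N$. We obtain $\chi$ by approximating $\chi_0$ uniformly by a trigonometric polynomial and normalizing.
\end{proof}

\section{The sharp exponent}

\begin{theorem}\label{th8}
Let $K\geq1$ and $\gamma(K)<\gamma<1$. If $A$ is a Hilbert space operator with $\cK(A)\leq K$, then
\[
\|F(A)\|\leq C(K,\gamma)\,(1+V(F))^\gamma\qquad\hbox{for all }F\in\cR\hbox{ with }\|F\|_\infty\leq1 .
\]
\end{theorem}
\begin{proof}
Replacing $A$ by $rA$ and letting $r\to1$ at the end, we may assume that the spectrum lies in $\D$. Choose $q$ with $1-\gamma<q<Q^{-2}$. By Lemma~\ref{lem1}(ii) we may also assume $\cQ(A)^2\leq1/q$. Take $\delta,N,L,\chi,g,\rho$ from Lemma~\ref{lem7}. Below, $C$ denotes constants depending only on $q$ and $\gamma$. For $n>0$ put
\[
c(n)=\sup\{\|F(A)\|\,;\ F\in\cR,\ \|F\|_\infty\leq1,\ V(F)\leq n\}.
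\]
Lemma~\ref{lem5} gives $c(n)\leq1+Cn$. We shall find $n_0=n_0(q,\gamma)\geq L$ such that
\begin{align}\label{rec}
c(n)\leq\tfrac12L^\gamma\,c(n/L)+C\qquad\hbox{for }n\geq n_0 .
\end{align}
This suffices. Indeed, $\tilde c(n)=c(n)/n^\gamma$ is then bounded by a constant on $[1,n_0]$ and satisfies $\tilde c(n)\leq\frac12\tilde c(n/L)+C$ for $n\geq n_0$, so it is bounded by a constant on $[1,\infty)$.

Fix $F\in\cR$ with $\|F\|_\infty\leq1$ and $V(F)\leq n$.

\medskip
{\em Choice of M\"obius transforms.} If $w\geq0$ is continuous on $\T$, there is $z\in\D$ with $\int b_z\,w\,dm=0$. This is the conformal barycenter of \cite{hersch,de}. It exists because the integral extends continuously to $z\in\overline\D$, with the value $-z\int w\,dm$ for $|z|=1$.

Let $J\geq2$ be an integer exceeding the modulus of every exponent occurring in $\chi$ and in $g^2\chi$. Let $\xi=(\xi_1,\dots,\xi_N)$ run over the $N$-tuples of $J$th roots of unity, and let $\E$ denote the average over $\xi$. We choose successively points $z_k\in\D$, depending only on $\xi_1,\dots,\xi_{k-1}$, and functions $u_k=\xi_kb_{z_k}$, in such a way that
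\begin{align}\label{bary}
\int_\T b_{z_k}\prod_{j<k}(1+2\delta\re u_j)\,\|F'\|\,dm=0 .
\end{align}
Let $g_\xi,\chi_\xi,\rho_\xi$ be the functions of $\zeta$ obtained by substituting $(u_1(\zeta),\dots,u_N(\zeta))$ in $g,\chi,\rho$. Then $g_\xi\in\cR$, and $\chi_\xi$ is rational without poles on $\T$. Since $V(u_k^{\pm1})=1$, the variations $V(g_\xi)$ and $V(\chi_\xi)$ are at most $C$, wherever the points $z_k$ lie.

These functions have three properties. First, by \eqref{bary}, each new factor of $\rho_\xi$ leaves the integral against $\|F'\|$ unchanged. So, for every $\xi$,
\begin{align}\label{p1}
\int_\T\rho_\xi\,\|F'\|\,dm=V(F)\leq n .
\end{align}
Second, a nonconstant monomial of $g^2\chi$ whose last variable is $u_k$ has mean zero with respect to $\xi_k$. So only the constant term survives, and
\begin{align}\label{p2}
\E\,[g_\xi^2\chi_\xi]=1 .
\end{align}
Third, for fixed $\xi_1,\dots,\xi_{k-1}$ and any vector $v$, the mean of $\|v+q\delta\xi_kb_{z_k}(A)v\|^2$ over $\xi_k$ equals
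\[
\|v\|^2+q^2\delta^2\|b_{z_k}(A)v\|^2\leq(1+q\delta^2)\|v\|^2 .
\]
The same bound holds for the adjoints. The factors of $g_\xi(A)$ commute, so averaging over $\xi_N,\dots,\xi_1$ in turn gives
\begin{align}\label{p3}
\E\,[g_\xi(A)^*g_\xi(A)]\leq I,\qquad\E\,[g_\xi(A)g_\xi(A)^*]\leq I .
\end{align}

\medskip
{\em Removal of the poles.} Put $\Theta_\xi=(b_{z_1}\cdots b_{z_N})^J$, a Blaschke product of degree $NJ$. The function $3L^{-\gamma}\Theta_\xi\chi_\xi F$ belongs to $\cR$ and has norm at most $\frac12$. Let $E_\xi$ be given by Lemma~\ref{lem6} for this function and $\Theta_\xi$, and set
\[
R_\xi=\tfrac13L^\gamma E_\xi/\Theta_\xi,\qquad G_\xi=\chi_\xi F-R_\xi\in\cR .
\]
We have $\|R_\xi\|_\infty\leq\frac13L^\gamma$ and $V(R_\xi)\leq C$. Hence $\|G_\xi\|_\infty\leq\frac12L^\gamma$. By Lemma~\ref{lem7} and \eqref{p1},
\[
V(G_\xi)\leq\int_\T|\chi_\xi|\,\|F'\|\,dm+C\leq\tfrac16L^{\gamma-1}n+C .
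\]
We choose $n_0\geq L$ so that the right side is at most $\frac12L^{\gamma-1}n$ for $n\geq n_0$. For such $n$, the definition of $c$ gives
\begin{align}\label{G}
\|G_\xi(A)\|\leq\tfrac12L^\gamma\,c(n/L).
\end{align}

\medskip
{\em Conclusion.} By \eqref{p2},
\[
F=\E\,[g_\xi G_\xi g_\xi]+R,\qquad\hbox{where }R=\E\,[g_\xi^2R_\xi].
\]
The first equality shows that $R\in\cR$. The second shows that $\|R\|_\infty+V(R)\leq C$. So $\|R(A)\|\leq C$ by Lemma~\ref{lem5}. For unit vectors $x$ and $y$, the Cauchy--Schwarz inequality and \eqref{p3} give
\[
\big|\E\,\big\langle G_\xi(A)(I\otimes g_\xi(A))x,\ (I\otimes g_\xi(A))^*y\big\rangle\big|\leq\max_\xi\|G_\xi(A)\| .
\]
Together with \eqref{G}, this proves \eqref{rec}.
\end{proof}

\begin{theorem}\label{th9}
Let $K\geq1$ and $\varepsilon>0$. For every $d$ and every $A\in\C^{d,d}$ with $\cK(A)\leq K$, there is an invertible matrix $X$ such that
\[
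\|X^{-1}AX\|\leq1\qquad\hbox{and}\qquad\|X\|\,\|X^{-1}\|\leq C(K,\varepsilon)\,d^{\gamma(K)+\varepsilon}.
\]
The statement fails if $\gamma(K)$ is replaced by a smaller number, even for weighted shift matrices.
\end{theorem}
\begin{proof}
We may assume that $\gamma=\gamma(K)+\varepsilon<1$ and, as in Theorem~\ref{th4}, that the spectrum lies in $\D$. The function $F$ of Lemma~\ref{lem3} has $\|F\|_\infty=1$ and $1+V(F)\leq d$. Theorem~\ref{th8} gives $\psi_{cb,\D}(A)=\|F(A)\|\leq C\,d^\gamma$, and \eqref{paulsen} provides $X$. The last assertion follows from Theorem~\ref{th2}.
\end{proof}

\noindent{\bf Remark\,1.} The same result holds for differential equations. Suppose that $A\in\C^{d,d}$ satisfies $\re z\,\|(zI-A)^{-1}\|\leq K$ for $\re z>0$. As in Lemma~\ref{lem1}, this means $\re\omega\leq\tau\sigma$ for all unit vectors $v$. The vectors $f=(I-A)v$ and $g=(I+A)v$ satisfy $\|g\|^2-\|f\|^2=4\re\omega$ and have Gram determinant $4\sigma^2$. So the hypothesis is exactly \eqref{ball} for the Cayley transform $(I+A)(I-A)^{-1}$. It follows that there is $X$ with $W(X^{-1}AX)$ in the closed left half-plane and
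\[
\|X\|\,\|X^{-1}\|\leq\min\big(2\sqrt e\,dK,\ C(K,\varepsilon)\,d^{\gamma(K)+\varepsilon}\big).
\]
The inverse Cayley transforms of the matrices of Theorem~\ref{th2} show that the exponent is again sharp.\medskip

\noindent{\bf Remark\,2.} By Spijker's lemma \cite{sp}, a scalar $f\in\cR$ of degree $n\geq1$ satisfies $V(f)\leq n\|f\|_\infty$. Theorem~\ref{th8} thus gives $\|f(A)\|\leq C(K,\varepsilon)\,n^{\gamma(K)+\varepsilon}\|f\|_\infty$ for every Hilbert space operator with $\cK(A)\leq K$, however close the poles of $f$ are to the circle. The corresponding Banach space estimate in \cite{vitse} is linear in $n$.

\section{Some comments}

For a weighted shift, the power bound, the polynomial bound and the complete bound are equal \cite{cg}. This fails for general matrices. Theorems~\ref{th2} and \ref{th9} show that it survives in the worst case: over $d\times d$ matrices with Kreiss constant at most $K$, the suprema of all three are $d^{\gamma(K)+o(1)}$. Three facts are responsible.\medskip

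a) The extremal function has variation less than $d$. Lemma~\ref{lem3} plays the part that the extremal power $z^k$, $k<d$, plays in \cite{cg}.\medskip

b) The Kreiss condition can be put in a M\"obius invariant form at an arbitrarily small cost in the exponent. Every transform $b_z$ is then available at the same price.\medskip

c) For $F=z^k$ the variation is spread uniformly on the circle, but in general it may be concentrated at many different scales. Recentering at the conformal barycenter before each factor of the Riesz product makes its distribution irrelevant. This step resembles the stochastic localization of Eldan \cite{eldan}, with M\"obius transforms in place of linear forms.\medskip

Two questions remain open. We have not removed the $\varepsilon$ in \eqref{main}, although for $K=1$ the theorem of Okubo and Ando shows that it is unnecessary. It is natural to ask whether $\psi_{cb,\D}(A)\leq C\,K\,d^{\gamma(K)}$ with an absolute constant $C$. By Theorem~\ref{th4} this is true when $K^2\geq\log d$. We also do not know the best constant in Theorem~\ref{th4}, which lies between $e$ and $2\sqrt e$.

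\end{document}
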